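\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocan}{\mathcal O_U^{\mathrm{can}}(\theta)}

\title{On Identifiability of Scalar Dynamics from Video:\\
Normalization, Velocity Ratios, and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a physical law from video means fitting a state coordinate and a
differential equation together, and identifiability asks how much freedom the
fit leaves. \citet{nonlinear} answered this for scalar second-order laws that
are polynomial in velocity. Given enough distinct velocities at each state, the
fitted and true laws are affinely related once their squared-velocity terms are
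normalized away. Their proof matches coefficients in the original coordinates
and then carries the resulting identities through both normalizations. We give
a direct proof of the full statement. The ratio of the two normalized velocities
depends only on the state, so the product rule yields an equation with no
squared-velocity term on the left and no other term on the right. Both sides
must vanish, and these two facts are the two conclusions of the theorem. The
same equation gives their result for non-polynomial velocity features, and it
covers laws that combine such features with a squared-velocity term.
\end{abstract}

\section{Introduction}

Estimating physical parameters from video requires a state coordinate, and that
coordinate is usually learned along with the parameters
\citep{jaques,garcia}. A perfect fit may therefore describe the true motion in a
distorted coordinate, with distorted coefficients. For linear time-invariant
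(LTI) second-order equations, \citet{lti} show that the distortion is affine if
every state in an interval is crossed at three different velocities.

\citet{nonlinear} carry this analysis to nonlinear laws. Their Theorems~3.1
and~3.2 treat \emph{semilinear} laws, which have degree at most one in velocity.
Both are special cases of their Theorem~4.2, which allows any degree and which
we call the \emph{main theorem}. A companion result, their Theorem~4.1, treats
spaces of velocity features that exclude $v^2$.

The difficulty in the main theorem comes from the $v^2$ term. For example, if
$z''=0$, then $\hat z=e^z$ satisfies $\hat z''=(\hat z')^2/\hat z$. A family
containing both laws cannot force the learned coordinate to be affine. The main
theorem restores an affine relation after each law is put in a coordinate that
removes its $v^2$ term. The only earlier proof we know has three stages. It
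derives coefficient identities in the original coordinates, computes the second
derivative of a threefold composition, and converts the remaining identities to
the new coordinates. This raises the question:
\emph{can the conclusion be read directly from the observed trajectories,
without any of the intermediate identities?}

It can, if the trajectories are normalized before the velocity coverage is
used. Their normalized velocities then satisfy $\hat q'=\ell(z)q'$ for a single
function $\ell$ of the state, and differentiating this relation once proves the
theorem.

\medskip\noindent\textbf{Contributions.}
(1) We prove the main theorem with one product rule and one root count, under
its original hypotheses and with no auxiliary lemma (Theorem~\ref{thm:main}).
(2) Replacing the root count by a separation condition gives a statement that
also contains Theorem~4.1 of \citet{nonlinear} and reaches families outside both
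of their results (Theorem~\ref{thm:features}). The normalization is classical,
and the use of distinct velocities at one state comes from
\citet{lti,nonlinear}. Appendix~\ref{app:related} gives fuller attribution and
compares the proofs step by step.

\section{Problem Setup and Proof Target}
\label{sec:setup}

The setting and definitions in this section are those of \citet{nonlinear}.

\medskip\noindent\textbf{Observations.}
Each clip $m$ has a physical trajectory $z^{(m)}\in C^2(I^{(m)})$ on a time
interval $I^{(m)}$, and a scalar encoder output $\hat z^{(m)}$. We usually omit
$m$. Let $U$ be a nonempty open interval of visited states. For each $u\in U$,
some pairs $(m,t)$ with $t$ interior to $I^{(m)}$ and $z^{(m)}(t)=u$ are
designated as \emph{covering points over $u$}. We write $S_u$ for the set of
physical velocities $z'$ at these points.

\medskip\noindent\textbf{Declared dynamics.}
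Each parameter $\xi\in\Theta$ specifies an open interval $D_\xi$ and a law
$z''=F_\xi(z,z')$, where
\begin{equation}
\label{eq:split}
F_\xi(u,v)=c_{2,\xi}(u)\,v^2+G_\xi(u,v)
\qquad(u\in D_\xi,\ v\in\R)
\end{equation}
and $c_{2,\xi}$ is continuous. The family is \emph{polynomial of degree $p$} if
\begin{equation}
\label{eq:poly}
G_\xi(u,v)=\sum_{0\le r\le p,\ r\ne2}c_{r,\xi}(u)\,v^r,
\end{equation}
with $c_{2,\xi}=0$ when $p<2$. The true parameter $\theta$ satisfies
$U\subset D_\theta$, and $z''=F_\theta(z,z')$ at every covering point.

\begin{definition}[Admissible report]
A pair $(f,\eta)$ with $f\in C^2(U)$ and $\eta\in\Theta$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] $f(U)\subset D_\eta$ and $f'\not\equiv0$;
\item[(ii)] in every clip, $\hat z(t)=f(z(t))$ whenever $z(t)\in U$;
\item[(iii)] $\hat z''=F_\eta(\hat z,\hat z')$ at every covering point.
\end{enumerate}
\end{definition}

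\noindent\textbf{Canonical laws.}
A \emph{normalizer} of $\xi$ is a function $\psi_\xi\in C^2(D_\xi)$ with
$\psi_\xi'>0$ and $\psi_\xi''+c_{2,\xi}\psi_\xi'=0$. Any primitive of
$\exp(-\int c_{2,\xi})$ qualifies. Fix one for each $\xi$. Our results hold for
every choice, including the basepoint convention of \citet{nonlinear}. Since
$\psi_\xi$ is injective, we can define the \emph{canonical law} on
$J_\xi:=\psi_\xi(D_\xi)$ by
\begin{equation}
\label{eq:canonical}
\bar F_\xi\bigl(\psi_\xi(u),w\bigr)
:=\psi_\xi'(u)\,G_\xi\bigl(u,\,w/\psi_\xi'(u)\bigr).
\end{equation}
For a $C^2$ path $y$ in $D_\xi$, the path $q=\psi_\xi(y)$ has
$q''=\psi_\xi'(y)\bigl(y''-c_{2,\xi}(y)(y')^2\bigr)$. Hence, at any single
instant,
\begin{equation}
\label{eq:transfer}
y''=F_\xi(y,y')\quad\Longrightarrow\quad q''=\bar F_\xi(q,q').
\end{equation}
For a polynomial family, \eqref{eq:canonical} has the form
$\bar F_\xi(s,w)=\sum_{0\le r\le p,\,r\ne2}\bar c_{r,\xi}(s)w^r$, with no $w^2$
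term.

\medskip\noindent\textbf{Identification target.}
The set $\Ocan$ consists of those $\eta\in\Theta$ for which there are
$\lambda\ne0$ and $\tau\in\R$ with $\lambda\psi_\theta(U)+\tau\subset J_\eta$
and
\begin{equation}
\label{eq:compat}
\bar F_\eta(\lambda s+\tau,\lambda w)=\lambda\bar F_\theta(s,w)
\qquad(s\in\psi_\theta(U),\ w\in\R).
\end{equation}
For a polynomial family, \eqref{eq:compat} says that
$\lambda^r\bar c_{r,\eta}(\lambda s+\tau)=\lambda\bar c_{r,\theta}(s)$ for each
$r\ne2$, which is how \citet{nonlinear} write it. The goal is to place every
admissible $\eta$ in $\Ocan$. Any function of the parameter that is constant on
this set is then identified.

\section{The polynomial core: ratios, roots, and compatibility}
\label{sec:core}

We first prove the main theorem and then specialize it to semilinear laws.

\subsection{Canonical Alignment and Compatible Parameters}

\begin{theorem}[Main theorem; \citealp{nonlinear}, Theorem~4.2]
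\label{thm:main}
Let the family be polynomial of degree $p$, put $d=\max\{2,p\}$, and suppose
$|S_u|\ge d+1$ for every $u\in U$. For each admissible report $(f,\eta)$ there
are $\lambda\ne0$ and $\tau\in\R$ such that
\begin{equation}
\label{eq:align}
\psi_\eta\circ f=\lambda\psi_\theta+\tau\quad\text{on }U
\end{equation}
and \eqref{eq:compat} holds. Consequently $\eta\in\Ocan$, and
$\psi_\eta(\hat z)=\lambda\psi_\theta(z)+\tau$ in every clip whenever $z\in U$.
\end{theorem}

\begin{proof}
Put $q=\psi_\theta(z)$, $\hat q=\psi_\eta(\hat z)$, and
$\ell=(\psi_\eta\circ f)'/\psi_\theta'\in C^1(U)$. Near a covering point, $z$
stays in the open set $U$, so $\hat q'=\ell(z)\,q'$ there. The product rule
gives
\[
\hat q''-\ell(z)\,q''=\ell'(z)\,z'q'.
\]
Fix $u\in U$. At a covering point over $u$, write $w=q'=\psi_\theta'(u)z'$ and
apply \eqref{eq:transfer} to both paths:
\begin{equation}
\label{eq:key}
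\bar F_\eta\bigl(\psi_\eta(f(u)),\,\ell(u)w\bigr)
-\ell(u)\,\bar F_\theta\bigl(\psi_\theta(u),\,w\bigr)
=\frac{\ell'(u)}{\psi_\theta'(u)}\,w^2 .
\end{equation}
The two sides are polynomials in $w$ of degree at most $d$. They agree on the
set $\psi_\theta'(u)S_u$, which has at least $d+1$ elements, so they coincide.
The left side has no $w^2$ term and the right side has no other term. Therefore
\emph{both sides vanish for all $w$}.

The right side gives $\ell'=0$ on the interval $U$. So $\ell$ is a constant
$\lambda$, which is nonzero because $f'\not\equiv0$ and $\psi_\eta'>0$.
Integrating $(\psi_\eta\circ f)'=\lambda\psi_\theta'$ gives \eqref{eq:align},
and hence $\lambda\psi_\theta(U)+\tau\subset J_\eta$. The vanishing of the left
side is now exactly \eqref{eq:compat}.
\end{proof}

The proof never expands $\ell'$, and it divides only by derivatives of
normalizers. Zero velocities and possible zeros of $f'$ therefore need no
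separate treatment. Continuity of $c_{r,\xi}$ for $r\ne2$, which the original
statement assumes, is not used.

\subsection{Semilinear Laws}

When there is no $v^2$ term to remove, the identity map is a normalizer, and the
conclusion applies to the learned coordinate itself.

\begin{corollary}[Three slopes; \citealp{nonlinear}, Theorems~3.1 and~3.2]
\label{cor:semilinear}
Let $F_\xi(u,v)=-a_\xi(u)v-b_\xi(u)$, and suppose $|S_u|\ge3$ for every
$u\in U$. Each admissible report has $f(u)=\lambda u+\tau$ with $\lambda\ne0$
and $\lambda U+\tau\subset D_\eta$, and
\[
a_\eta(\lambda u+\tau)=a_\theta(u),\qquad
b_\eta(\lambda u+\tau)=\lambda b_\theta(u)\qquad(u\in U).
\]
In particular, if no parameter other than $\theta$ admits such a pair
$(\lambda,\tau)$, then $\eta=\theta$.
\end{corollary}

This is the case $p=1$ of Theorem~\ref{thm:main}. The substitution is written
out in Appendix~\ref{app:proofs}.

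\section{Beyond Polynomials: Extending the Argument}
\label{sec:beyond}

Equation~\eqref{eq:key} holds for every family of the form \eqref{eq:split}.
Polynomial dependence served only to make its two sides vanish separately, so we
now isolate that property.

\subsection{When the Two Sides Still Separate}

Let $\mathsf V$ be a linear space of functions $\R\to\R$ that is
\emph{dilation stable}, meaning that $v\mapsto\varphi(\alpha v)$ lies in
$\mathsf V$ whenever $\varphi\in\mathsf V$ and $\alpha\in\R$. Call a set
$S\subset\R$ \emph{separating} if, for all $\varphi\in\mathsf V$ and
$\gamma\in\R$,
\begin{equation}
\label{eq:separating}
\varphi(v)=\gamma v^2\ \text{ for all }v\in S
\quad\Longrightarrow\quad \varphi\equiv0\ \text{ and }\ \gamma=0.
\end{equation}

\begin{theorem}[Features with a squared-velocity term]
\label{thm:features}
In \eqref{eq:split}, suppose that $G_\xi(u,\cdot)\in\mathsf V$ for all $\xi$ and
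all $u\in D_\xi$. If $S_u$ is separating for every $u\in U$, then every
admissible report satisfies all conclusions of Theorem~\ref{thm:main}.
\end{theorem}

As a function of the physical velocity $v$, the left side of \eqref{eq:key} lies
in $\mathsf V$ and the right side is a multiple of $v^2$. Condition
\eqref{eq:separating} therefore replaces the root count. Details for this result
and the next are in Appendix~\ref{app:proofs}.

\begin{corollary}[Rank condition; \citealp{nonlinear}, Theorem~4.1]
\label{cor:rank}
Suppose that $F_\xi(u,\cdot)\in\mathsf V$ for all $\xi$ and all $u\in D_\xi$,
and that $\mathsf V$ has a basis $\varphi_1,\dots,\varphi_K$. For each $u\in U$,
suppose there are $v_1,\dots,v_{N_u}\in S_u$ such that the matrix $M_u$ with
rows $(\varphi_1(v_i),\dots,\varphi_K(v_i),v_i^2)$ has rank $K+1$. Then each
admissible report has $f(u)=\lambda u+\tau$ with $\lambda\ne0$, and
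\[
F_\eta(\lambda u+\tau,\lambda v)=\lambda F_\theta(u,v)
\qquad(u\in U,\ v\in\R).
\]
\end{corollary}

\subsection{When Drag and Projection Occur Together}
\label{sec:example}

\citet{nonlinear} treat odd quadratic drag and a projected pendulum by different
theorems. Theorem~\ref{thm:features} allows both effects in one law. A pendulum
$q''=-\delta q'-\kappa q'|q'|-\omega^2\sin q$ with $\omega>0$, observed through
$z=\sin q$ on $|q|<\pi/2$, obeys
\begin{equation}
\label{eq:example}
z''=-\frac{z\,(z')^2}{1-z^2}-\delta z'
-\frac{\kappa\,z'|z'|}{\sqrt{1-z^2}}-\omega^2z\sqrt{1-z^2},
\qquad |z|<1.
\end{equation}
For $\kappa\ne0$ this law is not polynomial in velocity. It also falls outside
Corollary~\ref{cor:rank}, because a dilation-stable space containing
$F(u,\cdot)$ contains $F(u,v)+F(u,-v)-2F(u,0)=2c_2(u)v^2$. Nevertheless,
$(\delta,\kappa,\omega)$ is identified within this family whenever each $S_u$
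has at least four elements, including a positive one and a negative one
(Appendix~\ref{app:example}).

\section{Discussion and limitations}

The main theorem asserts that the normalized coordinates are affinely related
and that the normalized laws match. These assertions come from the right and
left sides of \eqref{eq:key}, respectively. Since coverage is applied in the
coordinates where the conclusion is stated, no identities have to be converted
afterwards. The semilinear, feature-space, and polynomial results thus share one
proof.

\medskip\noindent\textbf{Limitations.}
The saving occurs for families that admit a $v^2$ term. When $c_2\equiv0$ and the
normalizers are identity maps, $\ell=f'$ and \eqref{eq:key} becomes the residual
identity of \citet{nonlinear}. Their proofs for that case are already brief, and
we claim no simplification of Corollaries~\ref{cor:semilinear}
and~\ref{cor:rank} taken alone. We do not revisit their results on
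realizability, calibration, or stability. Like the original theorem, our
statements concern exact scalar trajectories in continuous time and assume a
shared state map.

\appendix

\section{Extended related work}
\label{app:related}

No result cited in this appendix is used in our proofs.

\medskip\noindent\textbf{Velocity coverage.}
\citet{lti} introduced the three-velocity condition and used it to prove affine
alignment for LTI laws. \citet{nonlinear} gave the root count for general
polynomial families, the dilation-stable feature spaces, and the rank condition.
Condition~\eqref{eq:separating} is a basis-free form of their rank condition.
The four-velocity criterion for $v|v|$ is also theirs, and
Appendix~\ref{app:example} reproves it with Rolle's theorem.

\medskip\noindent\textbf{Coordinate normalization.}
Passing to a normal form before comparing equations is a standard method in
equivalence problems \citep{olver}, and removing the squared-velocity term by a
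change of state is classical. \citet{paliathanasis} use this change to simplify
the symmetry classification of quadratic Li\'enard equations.
\citet[Section~5]{figula} suggest it for laws that are cubic in velocity. Those
papers study symmetries of an equation. Here the two laws are linked only at
covering points, by a map that is not assumed invertible.

\medskip\noindent\textbf{The earlier proof.}
The closest work is the original proof of Theorem~\ref{thm:main}, which passes
through Proposition~I.1 and the forward direction of Theorem~I.2 in
\citet{nonlinear}. Our ratio $\ell$ appears there as $g'\circ\psi_\theta$, where
$g=\psi_\eta\circ f\circ\psi_\theta^{-1}$. They expand its derivative and cancel
the result against a coefficient identity derived beforehand. We instead
differentiate $\hat q'=\ell(z)q'$ along the trajectories and let coverage show
that $\ell'$ vanishes. Table~\ref{tab:compare} lists the steps this removes. The
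converse direction of their Theorem~I.2 plays no part in the main theorem and is
not counted.

\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs of the main theorem.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}Xl@{}}
\toprule
Step in \citet{nonlinear} & In the present proof\\
\midrule
Construct the normalizers and canonical laws & Kept, as the statement needs them\\
Count roots of a polynomial in the velocity & Kept, applied to \eqref{eq:key}\\
Extract raw coefficient identities for $r=2$ and $r\ne2$ & Not needed\\
Show that $\psi_\theta^{-1}$ is $C^2$ and form $g$ & Not needed\\
Expand $g''$ and cancel it using both normalizer equations and the $r=2$
identity & Not needed\\
Convert each $r\ne2$ identity to canonical coefficients & Not needed\\
\bottomrule
\end{tabularx}
\end{table}

\section{Proofs for the specializations and the extension}
\label{app:proofs}

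\subsection{Proof of Corollary~\ref{cor:semilinear}}

\begin{proof}
Apply Theorem~\ref{thm:main} with $p=1$, $d=2$, and $\psi_\xi(u)=u$. Then
$J_\xi=D_\xi$ and $\bar F_\xi=F_\xi$. Equation~\eqref{eq:align} becomes
$f(u)=\lambda u+\tau$, and \eqref{eq:compat} becomes
\[
\lambda a_\eta(\lambda u+\tau)\,w+b_\eta(\lambda u+\tau)
=\lambda a_\theta(u)\,w+\lambda b_\theta(u)\qquad(w\in\R).
\]
Compare constant and linear terms, using $\lambda\ne0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:features}}

\begin{proof}
The derivation of \eqref{eq:key} did not use \eqref{eq:poly}. So for each
$u\in U$ it holds with $w=\psi_\theta'(u)v$ for all $v\in S_u$. By
\eqref{eq:canonical}, each $\bar F_\xi(s,\cdot)$ is a multiple of a dilate of an
element of $\mathsf V$, and so lies in $\mathsf V$. Dilation stability then
places the left side of \eqref{eq:key}, as a function of $v$, in $\mathsf V$.
This includes the case $\ell(u)=0$. The right side equals
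$\ell'(u)\psi_\theta'(u)v^2$. By \eqref{eq:separating}, both sides vanish for
all $v$, hence for all $w$. The last paragraph of the proof of
Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rank}}

\begin{proof}
If $\sum_k\alpha_k\varphi_k(v)=\gamma v^2$ on $S_u$, then
$(\alpha_1,\dots,\alpha_K,-\gamma)$ lies in the kernel of $M_u$ and is therefore
zero. Thus $S_u$ is separating. Apply Theorem~\ref{thm:features} with
$c_{2,\xi}=0$, $G_\xi=F_\xi$, and $\psi_\xi(u)=u$.
\end{proof}

\subsection{Projected pendulum with drag}
\label{app:example}

\begin{proof}[Proof of the claim in Section~\ref{sec:example}]
Take $\mathsf V=\operatorname{span}\{1,v,v|v|\}$, which is dilation stable. To
see that $S_u$ is separating, suppose $P(v)=a+bv+cv|v|-\gamma v^2$ has four
distinct zeros, including a positive one and a negative one. Since $P$ is $C^1$,
Rolle's theorem gives three distinct zeros of $P'(v)=b+2c|v|-2\gamma v$. Two of
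them lie in the same half-line, $(-\infty,0]$ or $[0,\infty)$. There $P'$ is
affine, so it vanishes identically. Hence $b=P'(0)=0$, and $P$ equals the
constant $a$ on that half-line. The half-line contains a zero of $P$, so $a=0$.
The positive and negative zeros now give $c-\gamma=0$ and $c+\gamma=0$, so
$c=\gamma=0$.

The function $\arcsin$ normalizes every member of \eqref{eq:example}, with
canonical law $\bar F(s,w)=-\delta w-\kappa w|w|-\omega^2\sin s$.
Theorem~\ref{thm:features} gives \eqref{eq:compat}. Comparing its coefficients
of $w$, $w|w|$, and $1$ yields
\[
\delta_\eta=\delta_\theta,\qquad
|\lambda|\kappa_\eta=\kappa_\theta,\qquad
\omega_\eta^2\sin(\lambda s+\tau)=\lambda\omega_\theta^2\sin s
\]
for $s$ in the open interval $\arcsin U$. Differentiating the last identity
twice multiplies its left side by $-\lambda^2$ and its right side by $-1$. The
right side is not identically zero, so $\lambda^2=1$, and hence
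$\kappa_\eta=\kappa_\theta$. Differentiating it once gives
$\omega_\eta^2\cos(\lambda s+\tau)=\omega_\theta^2\cos s$. Squaring and adding
the sine and cosine identities gives $\omega_\eta^4=\omega_\theta^4$, so
$\omega_\eta=\omega_\theta$.
\end{proof}

\end{document}
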